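# An Exact Condition for Consistency, and the Optimal Rate, in RKHS-Based Nonlinear Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui and Cheng gave a consistency theorem for nonlinear sufficient dimension reduction in the norm of a reproducing kernel Hilbert space (RKHS). It assumes bounded densities and high-order smoothness of both nuisance regressions. We obtain almost sure convergence in the same norm under a much weaker condition: the product of the two nuisance approximation errors must vanish at some prescribed rate, which may be arbitrarily slow. No density is needed, and either nuisance regression may be merely measurable. For Gaussian and other smooth universal kernels this condition is sharp. A family of such rates admits a consistent estimator if and only if one rate dominates the family. For Sobolev kernels and identified smooth directions, we also find the minimax rate in RKHS norm. When the link has smoothness greater than one and at least half the reduced dimension, this is the rate for a known link, and it requires no smoothness of the covariate density.

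**Keywords:** reproducing kernel, semiparametric methods, nonlinear dimension reduction, double robustness, minimax rate

## 1. Introduction

Sufficient dimension reduction (SDR) replaces a covariate $X\in\mathbb R^p$ by $q<p$ features that retain its information about a response $Y\in\mathbb R$. The linear model is
$$F(y\mid X)=F(y\mid X^T\beta),\qquad y\in\mathbb R. \tag{1.1}$$
Sliced inverse regression [14] estimates $\beta$ under a linearity condition on $X$, and second-moment methods add a constant variance condition. Ma and Zhu [15] removed both conditions by using semiparametric estimating equations. The nonlinear model is
$$F(y\mid X)=F(y\mid U(X)),\qquad U=\beta^T\phi\in\mathcal H^q, \tag{1.2}$$
where $\mathcal H$ is an RKHS with feature map $\phi$. We call any such $U$ *sufficient*. We identify $U$ with $\beta$, so that $\|\widehat U-U\|=\|\widehat\beta-\beta\|$.

Kernel sliced inverse regression [21] treats (1.2) under a linearity condition in feature space. Generalized sliced inverse regression (GSIR) [12] avoids that condition and is exhaustive under completeness. Its rate in RKHS norm was improved from $n^{-1/4}$ [13] to nearly $n^{-1/3}$ by Choi, Tang and Li [4], assuming a finite-rank regression operator and a source condition. Neural and generative methods [19, 22] control prediction or distributional error, rather than the error in $U$. The transport method of [24] is proved consistent for linear reductions.

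Cui and Cheng [5] extended the equations of [15] to (1.2). Their main theorem states that $\|\widehat\beta-\beta\|\to0$ in probability. It assumes that $X$ and $U(X)$ have densities bounded above and below. It also assumes that the density of $U(X)$ and both nuisance regressions have $m$ locally Lipschitz derivatives, and its bandwidth condition forces $m>q/2$. Since (1.2) cannot distinguish $\beta$ from $2\beta$, we read the conclusion as convergence to some sufficient $\beta$. Using new estimators, we improve it in three ways.

1. Convergence holds almost surely, for any kernel with $ER(X,X)<\infty$, under an arbitrarily weak prescribed modulus on the product of the nuisance errors (Theorem 3).
2. We determine exactly which families of moduli allow consistency. In particular, no estimator is consistent on the whole model (Theorem 4).
3. Under identification conditions, we obtain the minimax rate in RKHS norm. It approaches $n^{-1/2}$ as $U$ becomes smoother, while the smoothness of the link stays fixed (Theorem 5).

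None of these results assumes linearity, constant variance, completeness or a finite-rank regression operator.

Several ingredients have earlier sources. The product of residuals comes from [15, 5], and the use of features that determine a distribution from [8, 23]. Our selection rule combines the nested construction of [11] with the enumeration of closed hypotheses in [6]. The closest work to Theorem 4 concerns testing conditional independence given a *known* variable [17, 2, 18]. We borrow from it the idea of hiding dependence at a fine scale. Moreover, [2] shows that regularity of either conditional law restores testability. Theorem 5 uses undersmoothing and differencing from partially linear models [7, 3], comparisons over a net [1], and mixtures in the style of [16]. Related rates for composite regression functions appear in [9, 10].

Section 2 presents the estimating function, the theorems and the algorithms. Section 3 gives examples and Section 4 concludes. All proofs are in the Appendix.

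## 2. Nonlinear Sufficient Dimension Reduction with Rough Nuisance Parameters

Let $\mathcal H$ be a separable RKHS on a Borel set $\mathcal X\subset\mathbb R^p$, with measurable kernel $R$ and $\phi(x)=R(x,\cdot)$. We observe independent copies of $(X,Y)\sim P$, where $ER(X,X)<\infty$. The empirical law is $\mathbb P_n$, and tensors carry the Hilbert–Schmidt norm. A number $2^{-l}$ with $l=0,1,\dots$ is called *dyadic*.

**Definition 1.** An estimator $\widehat U_n$ is *consistent at $P$* if $\|\widehat U_n-U_P\|\to0$ in probability for some sufficient $U_P\in\mathcal H^q$. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$.

### 2.1. The Estimating Function and Its Bias

Fix a dense sequence $(t_k)$ in $\mathbb R^p$ and put
$$a(x)=\Big(2^{-k}(1+|t_k|)^{-1}(\cos t_k^Tx,\ \sin t_k^Tx)\Big)_{k\ge1}\in\ell_2 .$$
Define $g(y)$ in the same way on $\mathbb R$. Both maps are Lipschitz and take values in compact convex subsets of the unit ball. By uniqueness of Fourier transforms, they separate finite signed measures.

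For $V\in\mathcal H^q$, the two nuisance regressions are
$$\mu(z)=E\{g(Y)\mid V(X)=z\},\qquad \theta(z)=E\{a(X)\mid V(X)=z\}.$$
We call $\mu$ the *link*.

Let $\chi(z)=\prod_{l=1}^q(1-|z_l|)_+$. For $h>0$, the weights $\chi_k=\chi(V(X)/h-k)$, $k\in\mathbb Z^q$, sum to one. Let $J$ be a label drawn with these probabilities given $(X,Y)$. With $0/0=0$, define
$$
\begin{aligned}
C_h(V)&=E\big[\{g-E(g\mid J)\}\otimes\{a-E(a\mid J)\}\big]\\
&=E(g\otimes a)-\sum_k\frac{E(\chi_kg)\otimes E(\chi_ka)}{E\chi_k}.
\end{aligned}\tag{2.1}
$$
The nuisance approximation errors are given by
$$\delta_Y(V,h)^2=E\|\mu(V)-E\{\mu(V)\mid J\}\|^2,\qquad \delta_X(V,h)^2=E\|\theta(V)-E\{\theta(V)\mid J\}\|^2 .$$
Both are at most one. Values of $V$ with the same label are within $2\sqrt q\,h$ of each other. Hence, if $\mu$ has modulus of continuity $\omega$, then $\delta_Y=O(\omega(h))$. The same holds for $\theta$ and $\delta_X$.

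**Lemma 1.** *For every $P$ and $V$:*

1. *$\delta_Y(V,h)\to0$ and $\delta_X(V,h)\to0$ as $h\to0$.*
2. *If $C_h(V)\to0$ along dyadic $h\to0$, then $V$ is sufficient.*
3. *If $V$ is sufficient, then $\|C_h(V)\|\le\delta_Y(V,h)\,\delta_X(V,h)$.*

Let $\mathcal P(\omega)$ be the set of laws having a sufficient $U\in\mathcal H^q$ with
$$\delta_Y(U,h)\,\delta_X(U,h)=O(\omega(h)),\qquad h\to0. \tag{2.2}$$
The implied constant and $\|U\|$ are unknown and unrestricted. Every bounded function tending to zero at zero is majorized by a modulus. So by Lemma 1, every law satisfying (1.2) belongs to some $\mathcal P(\omega)$.

### 2.2. Estimation Equation at All Bandwidths

A limit of sufficient predictors need not be sufficient, as $U/k\to0$ shows. We obtain a closed set of sufficient predictors by imposing the equation approximately at every bandwidth at once. Let $\widehat C_h$ be the last expression in (2.1), with $\mathbb P_n$ in place of $P$. For $n\ge3$ put
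$$
\begin{aligned}
S&=\{V:\|C_h(V)\|\le\sqrt{\omega(h)}\ \text{ for all dyadic }h\},\\
\widehat S_n&=\{V:\|\widehat C_h(V)\|\le\sqrt{\omega(h)}+1/\log n\ \text{ for all dyadic }h\ge1/\log n\}.
\end{aligned}
$$

**Lemma 2.** *Let $P\in\mathcal P(\omega)$.*

1. *$S$ is nonempty and closed, and all its elements are sufficient.*
2. *For each $V\in S$, almost surely $V\in\widehat S_n$ for all large $n$.*
3. *Almost surely, every weak limit of a sequence $V_k\in\widehat S_{n_k}$ with $n_k\to\infty$ belongs to $S$.*

### 2.3. Theorems and Algorithms

**Theorem 3.** *Let $\omega$ be any modulus, and let $\widehat U_n$ be given by Algorithm 1 below. For every $P\in\mathcal P(\omega)$ there is a nonrandom sufficient $U_P\in\mathcal H^q$ such that*
$$\|\widehat U_n-U_P\|\longrightarrow0\quad\text{almost surely}.$$

In particular, if (1.2) identifies a $q$-dimensional span of the components of $U$, then the projection onto the estimated span converges almost surely in operator norm.

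Call a family $\Omega$ of moduli *dominated* if there is one modulus $\omega_0$ with $\omega=O(\omega_0)$ at zero for every $\omega\in\Omega$.

**Theorem 4.** *Let $\mathcal X=[0,1]^p$ and $1\le q<p$. Suppose that $\mathcal H\subset C^1(\mathcal X)$ and that $\mathcal H$ is dense in $C(\mathcal X)$. For a nonempty family $\Omega$ of moduli, the following are equivalent.*

1. *Some estimator is consistent at every $P\in\bigcup_{\omega\in\Omega}\mathcal P(\omega)$.*
2. *Some estimator is almost surely consistent at every such $P$.*
3. *$\Omega$ is dominated.*

*The equivalence remains true if we keep only laws whose joint density is continuous and positive on a compact support.*

The kernel assumption covers Gaussian kernels and Sobolev kernels of order greater than $p/2+1$. Every countable family $(\omega_k)$ is dominated by $\sum_k2^{-k}\min(\omega_k,1)$. The family of all moduli is not dominated, because $\sqrt{\omega_0}\ne O(\omega_0)$. Thus no estimator is consistent on the whole of (1.2).

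A rate requires a normalization that identifies $U$. Let $\mathcal X=[0,1]^p$ and write $x=(t,w)$ with $t\in[0,1]^q$. Let $\mathcal H$ be the Sobolev space $H^r(\mathcal X)$, and let $s>r>p/2$ be integers. Fix $\alpha>1$. We use the Hölder norm $C^\alpha$ based on derivatives of order less than $\alpha$. Consider the following conditions.

- **(R1)** $\|U\|_{C^s}\le L$. For each $w$, the map $U(\cdot,w)$ is a bijection of $[0,1]^q$ with an $L$-Lipschitz inverse $\tau_U(\cdot,w)$, and $\int\tau_U(z,w)\,dw=z$.
- **(R2)** $X$ has a measurable density with values in $[1/L,L]$.
- **(R3)** $U$ is sufficient, and its link satisfies $\|\mu\|_{C^\alpha}\le L$ and $\|\mu(z)-\mu(z')\|\ge|z-z'|/L$.

Condition (R1) says that the level sets of $U$ are graphs over $w$, each labelled by its average position. Together the three conditions identify $U$; see A.5. Define
$$\mathcal R_n=\inf_{\widehat U}\ \sup_{P\text{ satisfying (R1)–(R3)}}\big(E\|\widehat U-U\|^2\big)^{1/2}.$$

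**Theorem 5.** *Let $L$ be a sufficiently large constant.*

1. *If $\alpha\ge qs/(2s+p)$, then*
$$\mathcal R_n\asymp n^{-(s-r)/(2s+p)}. \tag{2.3}$$
*Algorithm 2 attains this rate. The lower bound holds even when the law of $X$ and the conditional law of $Y$ given $U$ are known.*
2. *If $\alpha<q/2$, then $\mathcal R_n\ge c\,n^{-\frac{2\alpha}{2\alpha+q}\cdot\frac{s-r}{s}}$.*

*Consequently, for $\alpha>1$, the rate (2.3) holds for every $s$ if and only if $\alpha\ge q/2$.*

The two estimators are as follows.

**Algorithm 1.** Fix a dense sequence $(W_i)$ in $\mathcal H^q$.

1. If $\widehat S_n$ is empty, return $0$. Otherwise set $K_0=\mathcal H^q$.
2. For $l=1,\dots,n$, let $i_l$ be the least $i$ such that $K_{l-1}\cap\bar B(W_i,2^{-l})$ meets $\widehat S_n$. Call this intersection of closed balls $K_l$.
3. Return $\widehat U_n=W_{i_n}$.

**Algorithm 2.** Replace $\alpha$ by $\min(\alpha,s)$, enlarging $L$ if necessary. Put $\epsilon=n^{-s/(2s+p)}$ and $h=1/\lfloor n^{1/q}\rfloor$.

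1. Take a minimal uniform $\epsilon$-net $\mathcal N$ within the class (R1).
2. Take a finite $\kappa$-net $\mathcal G$, for the Lipschitz seminorm, within the class of maps $[0,1]^q\to\overline{\mathrm{conv}}\,g(\mathbb R)$ of $C^\alpha$ norm at most $L$. Here $\kappa$ is a small constant.
3. Partition $[0,1]^q$ into cubes of side $h$. For $V\in\mathcal N$ and an $\ell_2$-valued function $F$, put
$$Q_V(F)=\min_\pi\sum_{i=1}^n\|F(X_i,Y_i)-\pi(V(X_i))\|^2,$$
where $\pi$ is a polynomial of degree less than $\alpha$ on each cube.
4. Return a minimizer over $V\in\mathcal N$ of
$$T(V)=\max_{G\in\mathcal G,\ W\in\mathcal N}\{Q_V(g)-Q_V(g-G\circ W)\}.$$

Thus Algorithm 2 chooses the predictor whose residuals are least explained by any competitor. Each cell contains a bounded expected number of observations, so the fitted polynomials need not estimate the link consistently.

## 3. Examples

In the first two cases, use Algorithm 1 with $\omega(h)=1/\log(1/h)$ near zero. The same estimator covers both, without knowing which case holds.

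**Case 1: arbitrary covariates.** Suppose that the law of $Y$ given $U=z$ is Hölder continuous in $z$, of any positive order, for the bounded Lipschitz metric. Then $\mu$ is Hölder and (2.2) holds. The law of $X$ may be discrete, singular or mixed. The nuisance conditions of [5], applied to $g$ on a compact range of $U$, make $\mu$ Lipschitz and so fall under this case.

**Case 2: arbitrary link.** Suppose that $R$ is Gaussian and $DU$ has rank $q$ at some point. Suppose also that $X$ has a compactly supported density satisfying
$$\|f_X(\cdot+v)-f_X\|_1=O(|v|^\gamma)\quad\text{for some }\gamma\in(0,1].$$
Every compactly supported density of bounded variation qualifies. We show in A.7 that $\delta_X(U,h)$ is bounded by a positive power of $h$. Hence Theorem 3 applies to *every* conditional law of $Y$ given $U$.

**Case 3: a smooth direction and a rough link.** Let $q=1$ and $Y=\lambda(U(X))+e$, with independent standard normal $e$. Assume (R1) and (R2), and let $\lambda\in C^\alpha$ with $\alpha>1$ and $\lambda'>0$. Then $\mu$ is an injective $C^\alpha$ immersion, so (R3) holds for large $L$. Algorithm 2 converges at the rate (2.3), which is faster than $n^{-1/3}$ once $s>3r+p$. For $\alpha<r$, conditional means given $X$ need not belong to $\mathcal H$, as the GSIR theory of [4] requires. The assumptions of [4] and of Theorem 5 are not nested.

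## 4. Conclusion

Consistency in RKHS norm needs only a prescribed modulus for the product of the nuisance errors. For smooth universal kernels, Theorem 4 shows that this requirement cannot be removed. Under the further conditions (R1)–(R3), a link of smoothness greater than one and at least $q/2$ costs nothing in rate.

Both algorithms use global searches, and we make no claim of computational efficiency. We also make no claim about the Newton iteration in [5]. The exact minimax rate for $\alpha<qs/(2s+p)$ is not determined here.

## Appendix

### A.1. Proof of Lemma 1

We have $|V-hJ|\le\sqrt q\,h$. So for bounded Lipschitz $F:\mathbb R^q\to\ell_2$,
$$E\|F(V)-E\{F(V)\mid J\}\|^2\le E\|F(V)-F(hJ)\|^2\to0 .$$
Such functions are dense in $L_2$ of the law of $V$, and conditional expectation is a contraction. This proves part 1.

Given $V$, the label $J$ is independent of $(X,Y)$. Thus $E(g\mid J)=E\{\mu(V)\mid J\}$, and similarly for $a$. By part 1,
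$$C_h(V)\to E(g\otimes a)-E\{\mu(V)\otimes\theta(V)\}=E\big[\{E(g\mid X)-\mu(V)\}\otimes a(X)\big].$$
Suppose the limit is zero. Since $a$ separates signed measures, each coordinate of $E(g\mid X)-\mu(V)$ vanishes almost surely. Since $g$ separates measures, the conditional laws of $Y$ given $X$ and given $V$ agree. This proves part 2.

If $V$ is sufficient, then $E(g\otimes a)=E\{\mu(V)\otimes\theta(V)\}$. Therefore
$$C_h(V)=E\big[\{\mu(V)-E(\mu(V)\mid J)\}\otimes\{\theta(V)-E(\theta(V)\mid J)\}\big].$$
Part 3 follows from the Cauchy–Schwarz inequality. ∎

### A.2. Proof of Lemma 2

On the convex cone $\|b\|,\|c\|\le\pi$, the map $(\pi,b,c)\mapsto b\otimes c/\pi$ is 1-Lipschitz for the norm $|\pi|+\|b\|+\|c\|$, as differentiation shows. Also $\sum_k|\chi(z-k)-\chi(z'-k)|\le2\sqrt q\,|z-z'|$. Hence
$$
\begin{aligned}
\|C_h(V)-C_h(W)\|&\le Ch^{-1}(E|V-W|^2)^{1/2},\\
\|\widehat C_h(V)-\widehat C_h(W)\|&\le Ch^{-1}(\mathbb P_n|V-W|^2)^{1/2}.
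\end{aligned}\tag{A.1}
$$

*Part 1.* Closedness follows from (A.1), and sufficiency from Lemma 1. Let $U$ satisfy (2.2). For large $l$ and every dyadic $h$,
$$\|C_h(2^lU)\|=\|C_{2^{-l}h}(U)\|\le C\omega(2^{-l}h)\le\sqrt{\omega(h)} .$$
So $2^lU\in S$.

*Part 2.* By the same Lipschitz property, $\|\widehat C_h(V)-C_h(V)\|$ is at most
$$Z_h=\|(\mathbb P_n-P)(g\otimes a)\|+\sum_k\|(\mathbb P_n-P)\{\chi_k\cdot(1,g,a)\}\|.$$
Split the sum at $|k|_\infty=M=\lceil\log^2n\rceil$. For $h\ge1/\log n$, Markov's inequality gives
$$EZ_h\le n^{-1/2}\{1+3(2M+1)^q\}+6P(|V|>Mh)=O(\log^{-2}n).$$
Changing one observation changes $Z_h$ by at most $8/n$. The bounded differences inequality then gives $P(Z_h>1/\log n)\le\exp(-cn/\log^2n)$ for large $n$. A union bound over the bandwidths and the Borel–Cantelli lemma prove part 2. This bound on $Z_h$ holds for every fixed $V\in\mathcal H^q$.

*Part 3.* The operator $\Sigma=E(\phi\otimes\phi)$ is compact. By the strong law, $\mathbb P_n(\phi\otimes\phi)\to\Sigma$ in norm almost surely. Apply the bound on $Z_h$ to a countable dense set and use (A.1). It follows that, on one event of probability one, $\widehat C_h(V)\to C_h(V)$ for all $V$ and all dyadic $h$.

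On this event, let $V_k\in\widehat S_{n_k}$ converge weakly to $V$. The sequence is bounded and $\Sigma$ is compact, so $\mathbb P_{n_k}|V_k-V|^2\to0$. By (A.1), $\widehat C_h(V_k)\to C_h(V)$ for each dyadic $h$. Hence $V\in S$. ∎

### A.3. Proof of Theorem 3

Let $K$ be a finite intersection of the balls used in Algorithm 1. There are countably many such sets, and each is weakly compact.

The constraints defining $\widehat S_n$ are continuous functions of finitely many point evaluations. Their largest violation therefore attains its minimum on a nonempty $K$, and this minimum is an infimum over a countable dense subset. So the event $\{\widehat S_n\cap K\ne\emptyset\}$ is measurable, and so is the estimator.

Almost surely, for each such $K$ and all large $n$,
$$\widehat S_n\cap K\ne\emptyset\iff S\cap K\ne\emptyset. \tag{A.2}$$
If $S$ meets $K$, this follows from Lemma 2(2). Otherwise it follows from weak compactness and Lemma 2(3).

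Run step 2 of the algorithm indefinitely with $S$ in place of $\widehat S_n$, obtaining sets $K_l^*$. The sets $S\cap K_l^*$ are nonempty, closed and nested, and their diameters tend to zero. They intersect in a single point $U_P\in S$.

Each of the first $l$ indices is determined by finitely many statements of the form (A.2). Hence, almost surely, $K_l=K_l^*$ for all large $n$. For such $n\ge l$,
$$\|\widehat U_n-U_P\|\le2^{-n}+2^{1-l}.$$
Let $n\to\infty$ and then $l\to\infty$. ∎

### A.4. Proof of Theorem 4

Theorem 3, applied to a dominating modulus, gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. Suppose now that $\widehat U_n$ satisfies statement 1. Every modulus satisfies $h=O(\omega(h))$, so $\widehat U_n$ is consistent whenever the link is Lipschitz. We construct a modulus $\omega_0$ such that $\widehat U_n$ fails somewhere in $\mathcal P(\omega)$ whenever $\omega\ne O(\omega_0)$. All laws used below have a continuous positive density on a compact support, which also proves the last assertion.

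**Step 1: coordinates.** Write $x=(t,w)$ with $t\in[0,1]^q$. Choose $U^\circ\in\mathcal H^q$ uniformly within $1/4$ of $t$. For fixed $w$ and $z\in[1/4,3/4]^q$, the map $t\mapsto z+t-U^\circ(t,w)$ has a fixed point by Brouwer's theorem. So the image of $U^\circ(\cdot,w)$ has positive volume. By Sard's theorem, $\partial_tU^\circ$ is invertible at some interior point.

Thus $(z,w)=(U^\circ(x),w)$ is a $C^1$ coordinate system that maps a compact set onto a box $D$. From now on $X$ is supported on this set. By density, choose $U_j\in\mathcal H^q$ with
$$\sup_D|U_j-z-j^{-1}\sin(jw_1)e_1|\le j^{-2}. \tag{A.3}$$
Say that $V$ *determines* $F$ if $F$ equals a Borel function of $V$ almost everywhere on $D$. Let $\mathcal S_j$ be the set of $V\in\mathcal H^q$ that determine $U_j$.

**Lemma 6.** *If $V\in\mathcal H^q$ determines $z$, then $\liminf_{j\to\infty}\operatorname{dist}(V,\mathcal S_j)>0$.*

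*Proof.* Suppose a $C^1$ map of locally constant rank determines a continuous $F$. Then $F$ is constant on its local level sets, by the rank theorem, Fubini's theorem and continuity.

Apply this to $V$ near an interior point where its rank is maximal. There $\ker DV\subset\{dz=0\}$. The kernel has dimension at least $p-q$, so the two spaces are equal. Hence $\partial_wV=0$ and $\partial_zV$ is invertible on a small closed box $D'$.

Suppose that $V_j\in\mathcal S_j$ converge to $V$ along a subsequence. By the closed graph theorem, they converge in $C^1$. So on $D'$ they eventually have rank $q$, and
$$A_j=-(\partial_zV_j)^{-1}\partial_{w_1}V_j\to0\quad\text{uniformly}.$$
Starting near the centre of $D'$, solve $dz/dw_1=A_j$ by Peano's theorem, keeping the other coordinates of $w$ fixed. Do so over an interval of length $\pi/j$ on which $\sin(jw_1)$ rises from $-1$ to $1$. The map $V_j$ is constant on this curve, and hence so is $U_j$. But $z$ changes by $o(1/j)$, so by (A.3) the first coordinate of $U_j$ changes by $2/j+o(1/j)$. This is a contradiction. ∎

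**Step 2: imitating $U_j$ while $z$ remains sufficient.** A *state* is a pair $\sigma=(f,\eta)$ of functions with values in $(1/2,3/2)$, of the following form. The function $f$ is a Lipschitz probability density for normalized Lebesgue measure on $D$, and
$$\eta(y\mid z)=1+\sum_{i=1}^d\gamma_i(z)\cos(2\pi iy),\qquad y\in[0,1],\ z\in[-4,4]^q.$$
The $\gamma_i$ are Lipschitz, and the last $q$ of them form a nonzero multiple of $z$. Let $P_\sigma$ have density $f\eta$. The initial state has $f=1$ and
$$\eta_0(y\mid z)=1+\frac1{16q}\sum_{l=1}^qz_l\cos(2\pi ly). \tag{A.4}$$

Let $Q_{\sigma,j}$ have density $f(z,w)\eta(y\mid U_j)$. Its link is Lipschitz. The last $q$ Fourier coefficients show that all its sufficient predictors lie in $\mathcal S_j$. By consistency there is $n=n(\sigma,j)\ge j$ such that
$$Q_{\sigma,j}^n(E_{n,j})>\tfrac12,\qquad E_{n,j}=\{\operatorname{dist}(\widehat U_n,\mathcal S_j)<1/j\}.$$

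For dyadic $h$ and $i\le d$, put $\zeta_i=\sqrt2\cos(iz_1/h)$ and $\Delta_i=\gamma_i(U_j)-\gamma_i(z)$. Then $|\Delta_i|\le C_\sigma/j$. Define a successor $\sigma'=(f',\eta')$ by
$$f'=f+j^{1/2}f\sum_{i\le d}\Delta_i\zeta_i-c_h,\qquad \gamma_i'=\gamma_i+j^{-1/2}\zeta_i\ \ (i\le d),\qquad \gamma'_{d+l}=hz_l\ \ (l\le q).$$
The constant $c_h$ makes $f'$ integrate to one. For each $j$ and all sufficiently small $h$,
$$f'-f\ \text{ and }\ \eta'-\eta\ \text{ are bounded by }C_\sigma j^{-1/2}\text{ and are }C_\sigma j^{-1/2}h^{-1}\text{-Lipschitz in }(z,w). \tag{A.5}$$
Here $C_\sigma$ does not depend on $j$, because the Lipschitz constant of $\Delta_i$ is absorbed by taking $h$ small. In particular, $\sigma'$ is a state when $j\ge j_0(\sigma)$.

As $h\to0$, the Riemann–Lebesgue lemma gives $c_h\to0$. It also gives $\zeta_i\to0$ and $\zeta_i\zeta_l\to1_{\{i=l\}}$ weak-star in $L_\infty$. Therefore
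$$f'\eta'\to f\Big\{\eta(y\mid z)+\sum_i\Delta_i\cos(2\pi iy)\Big\}=f\,\eta(y\mid U_j)\quad\text{weak-star}.$$
The $n$-fold product densities are uniformly bounded and converge when integrated over product sets. So they also converge weak-star. Hence for $j\ge j_0(\sigma)$ there is $h(\sigma,j)>0$ such that, for all dyadic $h\le h(\sigma,j)$, (A.5) holds and
$$P_{\sigma'}^n(E_{n,j})>\tfrac12,\qquad n=n(\sigma,j). \tag{A.6}$$

**Step 3: the modulus $\omega_0$.** Only countably many states can be reached from the initial one. Enumerate them. Choose $b_j$ strictly decreasing to zero, with $b_j\le h(\sigma,j)$ for each of the first $j$ states that has $j_0(\sigma)\le j$. Define $j(h)=j$ for $b_{j+1}<h\le b_j$. Since $1/j(h)\to0$, there is a modulus $\omega_0$ with $\omega_0(h)\ge1/j(h)$ near zero.

Suppose that $\omega\ne O(\omega_0)$. By concavity, $\omega/\omega_0$ is unbounded along dyadic $h\to0$, and so is $j(h)\omega(h)$. Given a reachable state $\sigma$ and $\varepsilon>0$, we can therefore choose an arbitrarily small dyadic $h$ such that, with $j=j(h)$,
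$$j\ge j_0(\sigma),\qquad h\le h(\sigma,j),\qquad C_\sigma j^{-1/2}\le\varepsilon\sqrt{\omega(h)}\le\varepsilon .$$
By (A.5), the two increments are bounded by $\varepsilon$. By concavity of $\sqrt\omega$, their modulus of continuity at distance $u$ is at most
$$2\varepsilon\sqrt{\omega(h)}\min(1,u/h)\le2\varepsilon\sqrt{\omega(u)}. \tag{A.7}$$

**Step 4: the limiting law.** Iterate this choice from the initial state. We obtain states $\sigma_k$, with parameters $\varepsilon_k$, $h_k$, $j_k\to\infty$ and sample sizes $n_k$ from (A.6). Use
$$\varepsilon_1=1/16,\qquad \varepsilon_{k+1}=\tfrac12\min\{\varepsilon_k,\ h_k/k,\ 1/(kn_k)\}.$$
The states converge uniformly to continuous functions $f,\eta$ with values in $[5/8,11/8]$. Let $P$ have density $f\eta$. Then $U^\circ=z$ is sufficient under $P$.

By (A.7), both $f$ and $\eta$ have modulus $O(\sqrt\omega)$ in $(z,w)$. The same holds for
$$\mu(z)=\int g(y)\eta(y\mid z)\,dy,\qquad \theta(z)=\frac{\int a(x(z,w))f(z,w)\,dw}{\int f(z,w)\,dw}.$$
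Hence $\delta_Y\delta_X=O(\omega)$, and $P\in\mathcal P(\omega)$.

The block of Fourier coefficients added at stage $k$ equals $h_kz+O(h_k/k)$ in the limit $\eta$. Dividing by $h_k$ and letting $k\to\infty$ recovers $z$ from the conditional law of $Y$. So every predictor sufficient under $P$ determines $z$.

Finally, $P^{n_k}$ and $P_{\sigma_k}^{n_k}$ are within $O(1/k)$ in total variation. By (A.6), $P^{n_k}(E_{n_k,j_k})>1/3$ for large $k$. If $\widehat U_n\to V$ in probability, it follows that $\operatorname{dist}(V,\mathcal S_{j_k})\to0$. By Lemma 6, $V$ is not sufficient. So $\widehat U_n$ is inconsistent at $P$. Statement 1 therefore forces $\omega=O(\omega_0)$ for every $\omega\in\Omega$. ∎

### A.5. Proof of the Upper Bound in Theorem 5

Here $1<\alpha\le s$, $nh^q\asymp1$ and $h^\alpha\le C\epsilon$. The Kolmogorov–Tikhomirov entropy bound for a $C^s$ ball gives $\log|\mathcal N|\le C\epsilon^{-p/s}=Cn\epsilon^2$.

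The class in step 2 of Algorithm 2 is precompact in the uniform norm by the Arzelà–Ascoli theorem. Since it is bounded in $C^\alpha$ with $\alpha>1$, interpolation makes it precompact in $C^1$. So the finite net $\mathcal G$ exists.

For $V$ satisfying (R1), use the coordinates $(z,w)=(V(x),w)$. The coordinate map and its inverse are bounded in $C^s$, and the density of $(z,w)$ lies between two positive constants. For a vector-valued function $F$ on $\mathcal X$, define
$$F_V(z,w)=F(\tau_V(z,w),w),\qquad \bar F_V(z)=\int F_V(z,w)\,dw,$$
$$[F]_V^2=\iint\|F_V-\bar F_V\|^2\,dz\,dw=\frac12\iiint\|F_V(z,w)-F_V(z,w')\|^2\,dz\,dw\,dw' .$$
This seminorm measures the variation of $F$ along the level sets of $V$.

**Identification.** We have $\tau_V(z,w)=\tau_U(U_V(z,w),w)$. The normalization in (R1) gives
$$|z-\bar U_V(z)|=\Big|\int\{\tau_U(U_V(z,w),w)-\tau_U(\bar U_V(z),w)\}\,dw\Big|\le L\int|U_V-\bar U_V|\,dw .$$
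Write $m=\mu\circ U$. The triangle inequality, a change of variables and (R3) yield
$$\|U-V\|_{L_2}\le C[U]_V,\qquad L^{-1}[U]_V\le[m]_V\le C[U]_V. \tag{A.8}$$
If $V$ is also sufficient, then $[m]_V=0$, and so $V=U$.

**Lemma 7.** *Fix $V$ satisfying (R1), and $F:\mathcal X\to\ell_2$ with $C^\alpha$ norm bounded by a constant. For $u>0$, with probability at least $1-C\sqrt n\,e^{-u}$,*
$$cn[F]_V^2-Cu\le Q_V(F)\le C\big(n[F]_V^2+n\epsilon^2+u\big).$$

*Proof.* We use the following Chernoff bounds. If $Z$ is a sum of independent variables in $[0,B]$, then each of the events $Z>2EZ+Bu$ and $Z<EZ/2-Bu$ has probability at most $e^{-u}$.

The function $\bar F_V$ is bounded in $C^\alpha$. Its piecewise Taylor polynomial $\pi$ has uniform error at most $Ch^\alpha\le C\epsilon$. Using this $\pi$ in the definition of $Q_V(F)$ gives a sum of bounded independent terms, each with mean at most $C([F]_V^2+\epsilon^2)$. This proves the upper bound.

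For the lower bound, fix a cube $A$. Let $\pi_1,\dots,\pi_d$ be the monomials of degree less than $\alpha$, rescaled to $A$. Draw $d+1$ independent points conditionally on $V(X)\in A$. For a scalar coordinate $\varphi$ of $F$, let $M$ be the square matrix whose rows are the values of $(\pi_1(V),\dots,\pi_d(V),\varphi)$ at these points.

The number $(\det M)^2$ is the residual sum of squares of the last column, multiplied by the Gram determinant of the first $d$ columns. That Gram determinant is bounded. On the other hand, expanding the determinants gives Andréief's identity,
$$E(\det M)^2=(d+1)!\,\det\Gamma\cdot\min_\pi E\big[\{\varphi-\pi(V)\}^2\mid V\in A\big].$$
Here $\Gamma$ is the population Gram matrix of the monomials, and the density bounds give $\det\Gamma\ge c$. Now sum over the coordinates of $F$. The residual sum of squares $\rho_A$ of $F$ on these $d+1$ points satisfies
$$\rho_A\le C,\qquad E\rho_A\ge ch^{-q}\int_A\int\|F_V-\bar F_V\|^2\,dw\,dz .$$

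Temporarily let the sample size be Poisson with mean $n$. The cells are then independent, and each has at least $d+1$ points with probability at least $c$. Deleting observations cannot increase a residual sum of squares. So $Q_V(F)$ is at least the sum of the $\rho_A$ over such cells, computed from their first $d+1$ points. This sum has independent bounded terms and mean at least $cn[F]_V^2$.

Apply the lower Chernoff bound. Conditioning on the sample size being $n$ multiplies the failure probability by at most $e\sqrt n$. ∎

**The noise.** Write $Q_V(F)=\|\Pi_VF\|^2$, where $\Pi_V$ is the residual projection on $\ell_2^n$. Given the covariates, the variables $\xi_i=g(Y_i)-m(X_i)$ are independent, centred and bounded by $2$. For $F=G\circ W$,
$$Q_V(g)-Q_V(g-F)=Q_V(m)-Q_V(m-F)+2\langle\xi,\Pi_VF\rangle .$$
By Hoeffding's inequality, with probability at least $1-2e^{-u}$,
$$2|\langle\xi,\Pi_VF\rangle|\le2\sqrt{8uQ_V(F)}\le\tfrac12Q_V(m)+\tfrac12Q_V(m-F)+32u. \tag{A.9}$$

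**Comparison.** Choose $V_0\in\mathcal N$ nearest to $U$ and $G_0\in\mathcal G$ nearest to $\mu$, and put $F_0=G_0\circ V_0$. The pairwise formula for the seminorm gives
$$[m]_{V_0}\le C\epsilon,\qquad [m-F_0]_V\le\kappa[U]_V+C\epsilon .$$

Take $u=C_1n\epsilon^2$ with $C_1$ large. By a union bound, outside an event of probability $Ce^{-n\epsilon^2}$, inequality (A.9) holds for all $V,W,G$, and Lemma 7 holds for $m$ and $m-F_0$ and all $V\in\mathcal N$. Then
$$T(V_0)\le\tfrac32Q_{V_0}(m)+32u\le C'n\epsilon^2,$$
and for every $V\in\mathcal N$,
$$T(V)\ge\tfrac12Q_V(m)-\tfrac32Q_V(m-F_0)-32u\ge(c-C\kappa^2)\,n[U]_V^2-C'n\epsilon^2 .$$
The constants $c$ and $C$ do not depend on $\kappa$. Choose $\kappa$ with $C\kappa^2\le c/2$. Since $T(\widehat U)\le T(V_0)$, (A.8) gives $\|\widehat U-U\|_{L_2}\le C\epsilon$.

The interpolation inequality $\|F\|_{H^r}\le C\|F\|_{L_2}^{1-r/s}\|F\|_{H^s}^{r/s}$ now gives
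$$\|\widehat U-U\|\le C\epsilon^{1-r/s}=Cn^{-(s-r)/(2s+p)}.$$
The loss is bounded, so the exceptional event contributes a negligible amount to the risk. ∎

### A.6. Proof of the Lower Bounds in Theorem 5

Choose a nonzero $\psi\in C_c^\infty((0,1)^p)$ with $\int\psi(z,w)\,dw=0$ and $|\psi|\le2^{-q-2}$. For an integer $1/b$ and a binary vector $\nu$ indexed by the $b^{-p}$ grid cubes, put
$$\tau_\nu(z,w)=z+c_0b^s\sum_k\nu_k\,\psi\big((z,w)/b-k\big)e_1 .$$
For small $c_0$, the map $(z,w)\mapsto(\tau_\nu,w)$ is a diffeomorphism of each grid cube. It equals the identity near the boundary of the cube and is within $O(c_0)$ of the identity in $C^s$. Its inverse defines a predictor $U_\nu$ satisfying (R1).

Let $d_H$ denote Hamming distance. Then
$$\|U_\nu-U_{\nu'}\|_{L_2}^2\asymp c_0^2b^{2s+p}d_H(\nu,\nu'),\qquad \|U_\nu-U_{\nu'}\|_{H^r}\ge cb^{-r}\|U_\nu-U_{\nu'}\|_{L_2}. \tag{A.10}$$
The second bound is Friedrichs' inequality, applied $r$ times on each cube.

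**Part 1.** Let $X$ be uniform, and let $Y$ have conditional density $\eta_0(y\mid U_\nu(X))$, with $\eta_0$ from (A.4). The link is affine, and it is injective because $g$ separates measures. So (R3) holds for large $L$.

Take $1/b=\lceil n^{1/(2s+p)}\rceil$. The Kullback–Leibler divergence between any two of the sample laws is at most $Cnc_0^2b^{2s}\le Cc_0^2b^{-p}$. The Varshamov–Gilbert bound supplies $2^{b^{-p}/8}$ vectors with pairwise Hamming distance at least $b^{-p}/8$. By (A.10), their predictors are separated by $cc_0b^{s-r}$ in $H^r$. For small $c_0$, Fano's inequality [20, Chapter 2] proves the lower bound in (2.3).

**Part 2.** Here $\alpha<q/2<s$. Take
$$1/b=\big\lceil n^{2\alpha/\{s(2\alpha+q)\}}\big\rceil,\qquad h=b^{s/\alpha},\qquad \varepsilon=c_0b^s .$$
Let $U_0=t$, and let $U_1=t+\varepsilon\Delta(x)e_1$ correspond to $\nu\equiv1$. Then $|\Delta|\le2^{-q-2}$. Put $\bar\Delta(t)=\int\Delta(t,w)\,dw$.

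Choose a smooth $\varphi$ supported in $(-1,1)^q$ with $\sum_{k\in\mathbb Z^q}\varphi(\cdot-k)^2=1$. For independent uniform signs $\lambda_k$, put $\zeta(t)=\sum_k\lambda_k\varphi(t/h-k)$. Then $E\zeta=0$, $E\zeta^2=1$ and $|\zeta|\le2^q$.

Under both hypotheses, let $X$ have density $1+(\Delta-\bar\Delta)\zeta$. Let $Y$ have conditional density
$$H_0:\ \eta_0\big(y\mid t+\varepsilon\{\bar\Delta(t)+\zeta(t)\}e_1\big),\qquad H_1:\ \eta_0\big(y\mid t+\varepsilon\Delta(x)e_1\big).$$
We have $\|\varepsilon(\bar\Delta+\zeta)\|_{C^\alpha}=O(c_0)$. So for small $c_0$, every realization satisfies (R1)–(R3), with predictor $U_0$ under $H_0$ and $U_1$ under $H_1$.

Mix the sample laws over the signs. The covariates have the same law under both mixtures. Call observation $i$ *isolated* if no other $t_j$ is within sup-distance $2h$ of $t_i$. The signs that affect an isolated observation affect no other observation. Given the covariates, they are therefore independent of the remaining signs, and
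$$E\{\zeta(t_i)\mid X_1,\dots,X_n\}=\Delta(X_i)-\bar\Delta(t_i).$$
Since $\eta_0$ is affine in $z$, each isolated response has the same conditional law under both mixtures. It is also conditionally independent of the other responses.

By convexity, the other responses contribute at most $C\varepsilon^2$ each to the conditional divergence. Their expected number is at most $Cn^2h^q$. The divergence between the mixtures is thus at most $C\varepsilon^2n^2h^q\le Cc_0^2$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$. Le Cam's two-point argument and (A.10) give $\mathcal R_n\ge cb^{s-r}$, which is part 2.

For the last assertion, $\alpha\ge q/2$ implies $\alpha\ge qs/(2s+p)$ for every $s$. If $\alpha<q/2$, then $2\alpha/(2\alpha+q)<s/(2s+p)$ for large $s$, so part 2 excludes (2.3). ∎

### A.7. Verification of Case 2

Functions in a Gaussian RKHS extend analytically to $\mathbb R^p$. Thus $\Lambda=\det(DU\,DU^T)$ is a nonzero analytic function. Its zero set is null, so $U(X)$ has a density $f$.

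Choose a version of $\theta$ bounded by one. For each $v\in[0,1]^q$ we have $\delta_X^2\le2E\|\theta(U)-\theta(hJ+hv)\|$. Averaging over $v$ gives
$$\delta_X^2\le2h^{-q}\iint_{|z-z'|_\infty\le2h}f(z)\|\theta(z)-\theta(z')\|\,dz\,dz' .$$
The integrand is at most $\|(f\theta)(z)-(f\theta)(z')\|+|f(z)-f(z')|$. It therefore suffices to show that the $L_1$ translation moduli of $f$ and $f\theta$ are bounded by a positive power. These two functions are the images under $U$ of the densities $\rho=f_X$ and $\rho=af_X$.

Let $\rho_u$ be a mollification of $\rho$ at scale $u\le1$. Then
$$\|\rho-\rho_u\|_1\le Cu^\gamma,\qquad \|\nabla\rho_u\|_1\le C/u,\qquad \|\rho_u\|_\infty\le Cu^{-p}.$$
We use the standard sublevel bound for a nonzero real analytic function: on a fixed compact set, $\operatorname{vol}\{|\Lambda|\le2u\}\le Cu^{\kappa}$ for some $\kappa>0$. Mollifying $f_X$ at scale $u^{\kappa/(p+\gamma)}$ then gives $P\{\Lambda(X)\le2u\}\le Cu^{\kappa\gamma/(p+\gamma)}$.

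Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to zero below $1$ and to one above $2$. Put $\tilde\rho=\vartheta(\Lambda/u)\rho_u$. The preceding bounds give $\|\rho-\tilde\rho\|_1\le Cu^{\kappa'}$ for some $\kappa'>0$.

On the support of $\tilde\rho$, the vector fields $B_l=DU^T(DU\,DU^T)^{-1}e_l$ satisfy $|B_l|\le C/u$ and $|DB_l|\le C/u^2$. For a smooth test function $\varphi$, integration by parts, as in Malliavin's criterion for densities, gives
$$\int(\partial_l\varphi)(U)\,\tilde\rho\,dx=-\int\varphi(U)\operatorname{div}(B_l\tilde\rho)\,dx .$$
So the image of $\tilde\rho$ has a weak gradient of $L_1$ norm at most $Cu^{-2}$.

Taking images does not increase $L_1$ distances. Hence the translation modulus of the image of $\rho$ at a shift $v$ is at most $C(u^{\kappa'}+|v|u^{-2})$. The choice $u=|v|^{1/3}$ completes the proof. ∎
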